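# GUESSING AN INDEPENDENT FACTOR OF FULL ENTROPY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An observer reads further and further into the past of an unknown stationary ergodic process with a finite alphabet and positive entropy. We construct a guessing scheme, depending only on the alphabet, whose guess with probability one changes finitely often. The final guesses at successive times form an exactly independent process with the same entropy as the source. Thus the one-sided factor of Sinai's theorem can be guessed, in the sense in which Ornstein guessed the conditional probability of the next output. We also show that any such scheme for binary processes has, on some process, an infinite expected number of changes of guess.

## Introduction

A *process* will mean an ergodic shift-invariant probability measure $\mu$ on sequences $(X_t)_{t\in\mathbb Z}$ over a finite or countable alphabet $A$. Its *past at time $t$* is $(\dots,X_{t-1},X_t)$, and its entropy is
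$$h(\mu)=E[-\log\mu(X_1\mid X_0,X_{-1},\dots)].$$
(For finite $A$ this is the Kolmogorov–Sinai entropy. Logarithms are natural, and $H(p)$ is the entropy of a probability vector $p$.)

Two things can be read from the infinite past. One is the conditional distribution of the next output. The other is the randomness that the process has produced: by Sinai's theorem [15] (see also [12]), if $A$ is finite and $H(p)\le h(\mu)$, there is a function of the past whose values at successive times are independent with distribution $p$. Both functions depend on $\mu$. This is no obstacle to someone who holds the whole past, because the past determines $\mu$.

Cover asked whether the first function is a limit of guesses that use finitely many outputs and no knowledge of $\mu$. Ornstein [11] proved that it is. We prove the same for the second.

A *scheme* is a function $f$ on finite words. Its $k$th guess at time $t$ is $f(X_{t-k}\dots X_t)$, and we write $f_k$ for the $k$th guess at time $0$.

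**THEOREM 1.** (a) *Let $A$ be finite. There is an $A$-valued scheme $f$ such that, for every process $\mu$ of positive entropy, the limits*
$$Y_t=\lim_{k\to\infty}f(X_{t-k}\dots X_t)$$
*exist almost surely and form an independent, identically distributed process of entropy $h(\mu)$.*

(b) *Let $A$ be finite or countable, and let $p$ be a probability vector on a finite set $B$. There is a $B$-valued scheme such that, for every process with $h(\mu)\ge H(p)$, the limits $Y_t$ exist almost surely and are independent with distribution $p$.*

For example, one scheme turns every source of entropy at least $\log 2$ into perfect coin tosses. It needs no mixing assumption, no spare entropy, no random seed and no look at the future. An observer who starts at time $0$ and must answer at once can announce $f(X_0\dots X_t)$ at time $t$. By the ergodic theorem these answers almost surely differ from $Y_t$ on a set of times of density zero.

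The observer cannot in general know that a guess is final, even when $\mu$ is given, since Gabor [5] has found processes of positive entropy with no nontrivial finitary independent factor. A further obstacle comes from not knowing $\mu$.

**THEOREM 2.** *Let $f$ be any scheme with the property in Theorem 1(a) for $A=\{0,1\}$. There is a binary process of positive entropy for which $\sum_k\mu(f_k\ne f_{k+1})=\infty$.*

The usual proofs of Sinai's theorem improve a code by successive changes whose probabilities have a finite sum. Theorem 2 says that no such sequence of finite one-sided codes can serve all processes at full entropy.

Exact extraction from an unknown source goes back to von Neumann [17] and Elias [4], and is well understood for sources of finite memory [14]. Harvey, Holroyd, Peres and Romik [7] give a stationary finitary code that is universal for independent sources whose entropy exceeds that of the target by a fixed amount. For general ergodic sources, Visweswariah, Kulkarni and Verdú [16] and recently Garivier [6] obtain bits that are fair up to an entropy defect of smaller order than the sample length. Kieffer and Rahe [9] select partitions that work for all ergodic measures at once, but as measurable functions of the entire sequence. We know of no earlier scheme of finite guesses that is exact on all ergodic sources of sufficient entropy.

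Our method is to build codes that leave some places undecided, and to keep enough freedom in those places that one code is *exactly* right for an open set of conditional distributions. Ornstein's guesses eventually settle in such a set. Extending partial codes over longer and longer blocks is an idea of Keane and Smorodinsky [8]. The random choice in Lemma 5 is a form of the soft covering argument of information theory (see [3]), and the markers in Lemma 3 are of a standard kind.

Fix a class $\mathcal M$ of processes. Suppose that for each $\mu\in\mathcal M$ we are given a function of the past, with values in a fixed separable metric space. We call this quantity *guessable* if the guesses of one scheme converge to it almost surely for every $\mu\in\mathcal M$. Countable sets carry the discrete metric, and distributions on them the $\ell^1$ metric. We use two known results.

* The conditional distribution of $X_1$ given the past at time $0$ is guessable on the class of all processes ([11]; see also [1], [10] for infinite alphabets).
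* For finite $A$, the entropy $h(\mu)$ is guessable on the class of all processes ([2], [13]).

The two parts of Theorem 1 are proved together. In (a), let $\mathcal M$ be the processes of positive entropy, let $B=A$, and let $p_\mu$ be the vector $(1-(|A|-1)q,q,\dots,q)$, $0<q\le 1/|A|$, of entropy $h(\mu)$. In (b), let $\mathcal M$ be the processes with $h(\mu)\ge H(p)$, and let $p_\mu=p$. Here we discard symbols of probability zero and ignore the trivial case $|B|=1$. In both cases $p_\mu$ is guessable, has positive entries, and satisfies $0<H(p_\mu)\le h(\mu)$.

We begin with three lemmas about guessing.

**LEMMA 1.** *Let $\xi$ be guessable, and let $(U_\alpha)$ be a family of open sets whose union contains $\xi$ almost surely for every $\mu\in\mathcal M$. Then there is a guessable index $\alpha$, with values in a fixed countable set, such that $\xi\in U_\alpha$ almost surely.*

PROOF. From a countable base take the sets whose closure lies in some $U_\alpha$. List them as $V_1,V_2,\dots$, each infinitely often, and choose $\alpha_i$ with $\overline{V_i}\subset U_{\alpha_i}$. Start with $i=1$, and increase $i$ by one whenever the next guess of $\xi$ falls outside $V_i$.

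Almost surely $\xi$ lies in a listed set $V$, and so do all late guesses. From then on $i$ cannot pass an occurrence of $V$. So $i$ stops, and at its final value $\xi\in\overline{V_i}\subset U_{\alpha_i}$. ∎

We will use the following remark freely. If a set of pasts has measure zero, then by stationarity, for almost every past $\omega$, it contains no $\omega x$ with $x$ a word of positive conditional probability given $\omega$. Thus whatever holds almost surely holds along all possible continuations of almost every past.

**LEMMA 2.** *Let $D$ be a guessable quantity with values in a countable set, and let $D_t$ be its value at time $t$. For each $L$, the conditional distribution of $(X_t,D_t)_{1\le t\le L}$ given the past at time $0$ is guessable.*

PROOF. For $x\in A^L$, apply the $k$th guesses to the pasts $\omega x_1\dots x_i$. Multiply the guessed conditional probabilities of the successive letters of $x$, and give this mass to $x$ together with the guessed values of $D$. The result is a distribution depending only on the last $k+1$ letters of $\omega$. By the remark above, its mass converges at each atom of the true distribution. Hence it converges in $\ell^1$. ∎

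Call an event *decidable at time $t$* if one procedure, the same for all $\mu\in\mathcal M$, reads $X_t,X_{t-1},\dots$ and almost surely halts with the correct answer as to whether the event holds.

**LEMMA 3.** *For each $L$ there is a rule, commuting with the shift, that for every $\mu\in\mathcal M$ almost surely divides $\mathbb Z$ into intervals $(s,s']$ with $L\le s'-s<2L$. Whether $t$ is a division point is decidable at time $t-2L$.*

PROOF. List the finite words that have no period less than $L$. Since $\mu$ is ergodic with positive entropy, the past is almost surely not periodic, so some listed word ends at each $t$. Let $r(t)$ be the least index of such a word. It is found by a finite search, and $r(t)\ne r(t')$ when $0<|t-t'|<L$.

Call $t$ *low* if $r(t)<r(t')$ for all these $t'$. Low points are at least $L$ apart. They are unbounded in both directions, since they include all times at which $r$ takes its least value of positive probability.

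Take as division points the times $s+jL$, $j\ge0$, where $s$ is low and $(s,s+(j+1)L)$ contains no low point. The gaps are as required, and the status of $t$ is decidable at time $t+2L$. Finally move all division points $4L$ steps to the right. ∎

Next we describe the finite codes. Let $Q$ be a distribution on words of length $L$ over a countable alphabet, and let $p$ be a positive probability vector on $B$. Write $H=H(p)$, and write $P$ for the product distribution that $p$ defines on words of any length. Note that $H\ge\min p$.

A *partial code* $z$ assigns to each word $x$ a word $z(x)\in(B\cup\{*\})^L$ whose $t$th letter depends only on $x_1\dots x_t$. Stars are undecided places, and $\sigma_z(x)$ is their number. An *extension* of $z$ is a partial code obtained by replacing some stars with letters of $B$.

A *filling* of $z$ is a family of distributions $\kappa(\cdot\mid x)$ on $B^L$ with two properties. Each is carried by the words that agree with $z(x)$ off its stars, and the law of the first $t$ letters depends only on $x_1\dots x_t$. The *output* of $\kappa$ is the distribution $Q\kappa=\sum_xQ(x)\kappa(\cdot\mid x)$. Its *cost* is
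$$c_\kappa(x)=\log\max_y\frac{\kappa(y\mid x)}{P(y)}\ \ge 0 .$$
For $0<\theta<1$ we say that $z$ is *$\theta$-admissible* for $(Q,p)$ if

(1) every distribution $T\ge(1-\theta)P$ is the output of a filling of $z$, and

(2) some filling $\kappa$ has output $P$ and satisfies $E_Q\left[c_\kappa+\tfrac H2\sigma_z\right]\le HL-\theta$.

Condition (1) leaves room for corrections. Condition (2) says that each star saves some of the source's randomness for later use. Both depend only on the restriction of $z$ to the support of $Q$. The code consisting entirely of stars is $\theta$-admissible for $\theta\le H/2$.

**LEMMA 4.** *If $z$ is $\theta$-admissible for $(Q,p)$, it is $\theta/2$-admissible for all $(Q',p')$ near $(Q,p)$.*

PROOF. For $w\in B^L$ take a filling $\kappa_w$ with output $(1-\theta)P+\theta\delta_w$. These outputs are the vertices of a simplex whose interior contains the compact set of distributions $T\ge(1-\frac34\theta)P$. For $Q'$ near $Q$, the convex hull of the $Q'\kappa_w$ still contains this set. For $p'$ near $p$, the set contains all $T\ge(1-\frac12\theta)P'$. Mixtures of fillings are fillings, so (1) follows.

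Take $\kappa$ as in (2) and fix a small $\zeta>0$. Define $T$ by $P'=(1-\zeta)Q'\kappa+\zeta T$. Then $T\to P$ as $(Q',p')\to(Q,p)$, so eventually $T=Q'\kappa'$ for a filling $\kappa'$. The filling $(1-\zeta)\kappa+\zeta\kappa'$ has output $P'$. Its cost is at most $c_\kappa+\zeta/\min P+o(1)$, uniformly in $x$. Since $c_\kappa$ and $\sigma_z$ are bounded, (2) follows with $\theta/2$. ∎

We call $z$ an *$(\ell,\theta)$-chain* for $(Q,p)$ if the words in the support of $Q$ can be cut into consecutive *pieces* of length at most $\ell$ in the following way. The length of each piece is determined by the prefix $v$ that precedes it. On that piece, $z$ is $\theta$-admissible for $p$ and the conditional distribution of the piece given $v$. Put
$$\Delta(Q,p)=E_Q\max_{0\le t\le L}\bigl(tH+\log Q(x_1\dots x_t)\bigr).$$
This measures how far the source falls behind the rate $H$. It is continuous in $(Q,p)$, because the maximum lies in $[0,HL]$ and is continuous for each word of positive probability.

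**LEMMA 5.** *Given $\ell$ and $\theta,\gamma,\varepsilon\in(0,1)$, the following holds for all sufficiently large $L$. If $\min p\ge\gamma$ and $z$ is an $(\ell,\theta)$-chain of length $L$ for $(Q,p)$, then $z$ has an extension $z'$ that is $\gamma^LL^{-4}$-admissible for $(Q,p)$ and satisfies*
$$E_Q\,\sigma_{z'}\le \frac{4\Delta(Q,p)}{H}+\varepsilon L .$$

The required size of $L$ does not depend on $Q$, $p$ or $z$. This lemma is the main step. We postpone its proof and first construct the scheme.

For each $n$ we define a division of $\mathbb Z$ into *$n$-blocks* and a guessable quantity $Z^n$ with values in $B\cup\{*\}$. They will have this property: given the past at the start of an $n$-block, $Z^n$ on that block is a partial code that either consists of stars or is $\theta_n$-admissible for $p_\mu$ and the conditional distribution of the block.

The $0$-blocks are single times, $Z^0=*$, $L_0=1$ and $\theta_0=1/4$. For $n\ge1$, choose $L_n\ge2^{n+1}L_{n-1}$ so large that Lemma 5 applies to all $L\ge L_n$ with
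$$\ell=2L_{n-1},\qquad\theta=\theta_{n-1},\qquad\gamma=\varepsilon=2^{-n}.$$
Put $\theta_n=\frac12\,2^{-2nL_n}(2L_n)^{-4}$, so that $\theta_n\le2^{-n-2}$. The $n$-blocks are the intervals given by Lemma 3 for $L_n$.

Say that $t$ is *erased at level $n$* if its $(n-1)$-block is not contained in a single $n$-block. This is decidable at time $t-1$. Let $D_t=*$ if $t$ is erased, and $D_t=Z^{n-1}_t$ otherwise. Then $D$ is guessable.

For an $n$-block $(s,s+L]$, let $Q$ be the conditional distribution of the pairs $(X_t,D_t)$ on the block, given the past at $s$. The length $L$ is decidable at time $s$, so by Lemma 2 the pair $(Q,p_\mu)$ is guessable at time $s$. Given the past, $D_t$ is a function of the outputs up to $t$. So attaching it to $X_t$ changes neither admissibility nor $\Delta$.

Call a partial code on words of pairs *faithful* if it copies every second coordinate that is not a star. For each faithful $z$ of length $L\in[L_n,2L_n)$, let $U_z$ be the interior of the set of $(Q,p)$ such that $\min p>2^{-n}$, $z$ is $\theta_n$-admissible, and
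$$E_Q\,\sigma_z\le \frac{4\Delta(Q,p)}H+2^{1-n}L. \tag{3}$$
Let $U_*$ be the set where $\min p<2^{1-n}$.

These open sets almost surely cover $(Q,p_\mu)$. This is clear if $\min p_\mu\le2^{-n}$. Otherwise $D$ is a $(2L_{n-1},\theta_{n-1})$-chain on the block. Its pieces are the $(n-1)$-blocks inside the block and the single erased times. (Pieces made of stars are admissible because $H\ge2^{-n}\ge2\theta_{n-1}$.) Lemma 5 gives an extension $z'$, which is faithful. By Lemma 4 and the continuity of $\Delta$, we have $(Q,p_\mu)\in U_{z'}$.

Now use Lemma 1 at the start of each $n$-block to select one of these sets. If $U_z$ is selected, define $Z^n$ on the block by applying $z$ to the pairs $(X_t,D_t)$. If $U_*$ is selected, let $Z^n$ consist of stars. The selected index and the finitely many pairs involved are eventually guessed correctly, so $Z^n$ is guessable. This completes the induction.

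If $U_*$ is selected, then $\min p_\mu<2^{-(n-1)}$, so $Z^{n-1}$ also consists of stars. In every case, therefore,

(4) if $Z_t^{n-1}\ne*$ and $t$ is not erased at level $n$, then $Z^n_t=Z^{n-1}_t$.

Here is the scheme. Given $X_{-k}\dots X_0$, run the procedures that decide erasure of time $0$ at levels $1,\dots,k$, as far as the data allow. Let $N_k$ be the highest level at which an erasure has been found, or $0$ if there is none. Go through the $k$th guesses of $Z^n_0$ for $n=N_k,\dots,k$, and announce the first one that is not a star. If all are stars, announce a fixed letter.

**LEMMA 6.** *For every $\mu\in\mathcal M$, $\mu(Z^n_0=*)\to0$.*

PROOF. Let $I_t=-\log\mu(X_t\mid X_{t-1},X_{t-2},\dots)$, which has mean $h(\mu)\ge H$. For an $n$-block $(s,s+L]$ put
$$J=\max_{0\le t\le L}\ \sum_{s<i\le s+t}(H-I_i).$$
The conditional expectation of $J$ given the past at $s$ is $\Delta(Q,p_\mu)$. For large $n$ the set $U_*$ cannot be selected, so (3) holds on every block. Stationarity then gives
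$$\mu(Z^n_0=*)\le\frac4H\,E[J/L]+2^{1-n},$$
where $J$ and $L$ now belong to the block containing $0$.

We have $0\le J/L\le H$. The block lies in $[-2L_n,2L_n]$, so the ergodic theorem gives $J/L\to0$ almost surely. (If $h(\mu)=\infty$, first truncate $I_t$, keeping its mean above $H$.) Bounded convergence finishes the proof. ∎

PROOF OF THEOREM 1. Each division point of level $n$ erases fewer than $2L_{n-1}$ times. Thus $0$ is erased at level $n$ with probability at most $2L_{n-1}/L_n\le2^{-n}$. Almost surely there is a last such level $N$ (put $N=0$ if there is none), and $N_k=N$ for large $k$.

By Lemma 6 there is almost surely a first $n\ge N$ with $Z^n_0\ne*$. By (4), all later levels have the same value, which we call $Y_0$. The finitely many quantities $Z_0^N,\dots,Z_0^n$ are eventually guessed correctly. Hence $f_k=Y_0$ for large $k$.

Fix $y\in B^m$. Condition on the past at the start of an $n$-block that contains $1,\dots,m$. The code on this block has a filling with output $P$, and that filling spells $y$ at these places whenever $Z^n$ does. The probability that no block contains all of $1,\dots,m$ is at most $m/L_n$. So
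$$\mu(Z^n_1\dots Z^n_m=y)\le P(y)+m/L_n .$$
In the limit, $\mu(Y_1\dots Y_m=y)\le P(y)$. Both sides sum to $1$ over $y$, so they are equal. ∎

PROOF OF LEMMA 5. We work on the support of $Q$. Once a prefix has probability zero, $z'$ simply follows $z$. The letter $C$ denotes positive constants depending only on $\ell,\theta,\gamma,\varepsilon,|B|$.

We use Hoeffding's inequality in the following form. Suppose nonnegative weights $a_u$ have sum at most $1$ and are each at most $2L^{-10}$, and the random variables $\xi_u$ are independent and bounded by $C$. Then
$$\Pr\Bigl(\Bigl|\sum_u a_u(\xi_u-E\xi_u)\Bigr|>\tfrac12L^{-3}\Bigr)\le2e^{-L^4/C}. \tag{5}$$

*The random extension.* Put $\rho=\varepsilon/8$, $R=\lceil24\ell/\varepsilon\rceil$, $K=\lfloor L/R\rfloor$ and $t_k=kR$. Count $0$ and $L$ as cuts. For $0\le k\le K$, let $u_k=u_k(x)$ be the prefix of $x$ ending at the first cut at or after $t_k$. Thus $t_k\le|u_k|<t_k+\ell$.

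For $k<K$, *round $k$* consists of the pieces between $|u_k|$ and $|u_{k+1}|$. A piece is *inner* if it lies in some $(t_k+\ell,t_{k+1}]$, $k<K$. At most $3\ell K+R\le\varepsilon L/8+R$ places are outside inner pieces.

For the piece following a prefix $v$, fix a filling $\kappa_v$ satisfying (2). Choose at random a code $\varphi_v$ for this piece, without stars, so that
$$\Pr(\varphi_v(x)=y)=\kappa_v(y\mid x).$$
To do so, draw a letter at each node of the tree of source words, according to $\kappa_v$ conditioned on the letters drawn at its ancestors. Also, for each possible value of each $u_k$, toss a coin with probability $\rho$ of tails. The codes and coins are all independent.

We now decide, round by round, which pieces are *frozen*. On a frozen piece, $z'$ equals $\varphi_v(x)$ and the *charge* of the piece is $-\log P(\varphi_v(x))$. On any other piece, $z'=z$ and the charge is $c_{\kappa_v}(x)$. For a prefix $u$ ending at a cut, let $c(u)$ be the sum of the charges of its pieces. Call $u=u_k$, $k<K$, *eligible* if
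$$Q(u)\,e^{c(u)}\le L^{-10}.$$
If $u$ is eligible and its coin shows heads, we call $u$ frozen, and we freeze the inner pieces of round $k$ that follow it. No other pieces are frozen.

Eligibility in round $k$ depends only on the random choices of earlier rounds. Since charges are nonnegative, an eligible $u$ has $Q(u)\le L^{-10}$.

*Counting stars and charges.* For each piece put
$$d=\text{charge}+\tfrac H2(\text{number of stars of }z')-H\cdot(\text{length}).$$
Then $|d|\le C$. For a piece that is not frozen, (2) says that the mean of $d$ given the preceding prefix is at most $-\theta$. For a frozen piece, the mean over both the source and $\varphi_v$ is zero, because $\varphi_v(x)$ then has distribution $P$.

Take $x$ with distribution $Q$, independent of the random choices. Reveal the coins first, and reveal each $\varphi_v$ as its piece is read. The partial sums of $d$ form a supermartingale with at most $L$ bounded steps. By Doob's inequality their maximum $d^*$, including the empty sum, has $Ed^*\le C\sqrt L$.

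Let $u$ be the last of $u_0,\dots,u_{K-1}$ that is not eligible. (The empty prefix $u_0$ is not.) Since $-c(u)<\log Q(u)+10\log L$, the number of stars of $z'$ within $u$ is at most
$$\frac2H\bigl(d^*+H|u|+\log Q(u)+10\log L\bigr).$$
Any later star lies outside the inner pieces, or in the round begun by $u$, or in a round whose coin shows tails. So the mean number of stars is at most
$$\frac{2\Delta}H+C\sqrt L+\frac{\varepsilon L}8+2R+\rho L\ \le\ \frac{2\Delta}H+\frac{\varepsilon L}2 .$$
By Markov's inequality, the bound on $E_Q\sigma_{z'}$ in the lemma holds with probability at least $1/2$ over the random choices.

For a frozen $u$ of round $k$, let $\xi_u$ be the $Q$-mean, given $u$, of the sum of $d$ over the frozen pieces of that round. Given the coins and the earlier rounds, these variables are independent, bounded and of mean zero. Apply (5) with weights $Q(u)$ in each round. The first piece of the word is never frozen, so with probability $1-o(1)$,
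$$E_Q\bigl[c(x)+\tfrac H2\sigma_{z'}(x)\bigr]\le HL-\theta+L^{-2}. \tag{6}$$

*Steering.* Let $S$ be a distribution on $B^L$ with $|S/P-1|\le\delta\le L^{-5/2}$. Consider the piece following $v$, and let $S'$ be the conditional distribution under $S$ of its letters, given the letters already written.

The least $\zeta\ge0$ with $S'\ge(1-\zeta\theta)P$ is at most $2\delta/\theta$. By (1), $S'$ is the output of a filling $(1-\zeta)\kappa_v+\zeta\kappa'$ of the piece. Fix one such filling for each $v$ and $S'$, and call its use *steering the piece towards $S$*. Its values differ from those of $\kappa_v$ by at most $2\delta/\theta$.

We need two facts. First, suppose all pieces after some cut are steered towards $S$. Then, given the source and the written letters up to that cut, the remaining letters have their conditional distribution under $S$. This follows by backward induction, because the length of each piece is known at its start.

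Second, suppose that within a prefix $u$ ending at a cut, the frozen pieces are written by $\varphi_v$ and all other pieces are steered. Then the probability of writing a word $y$ of length $|u|$, given $u$, is at most
$$P(y)\,e^{c(u)}\bigl(1+CL^{-5/2}\bigr)^L\le P(y)\,e^{c(u)+1/L}. \tag{7}$$

*Exact outputs.* Put $\eta=\gamma^LL^{-4}$. Let $T$ be either $P$ or one of the distributions $(1-\eta)P+\eta\delta_w$, $w\in B^L$. Then $|T/P-1|\le L^{-4}$.

We construct fillings $\lambda_0,\dots,\lambda_K$ of $z$, all with output $T$. In the rounds before $k$, the filling $\lambda_k$ will write the frozen pieces by $\varphi_v$ and steer the others. It will steer all later pieces towards $T$, and it will depend only on the random choices of the rounds before $k$. This defines $\lambda_0$.

Suppose $\lambda_k$ is given. Let $\pi_u(y)$ be the conditional probability, under $Q$ and $\lambda_k$, that $u_k=u$ given that the written word is $y$. By the first fact,
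$$\pi_u(y)=\frac{Q(u)\,\lambda_k(y_1\dots y_{|u|}\mid u)}{T(y_1\dots y_{|u|})}.$$
So $\pi_u$ depends only on the first $t_k+\ell$ letters of $y$. Also $\sum_u\pi_u=1$, and (7) gives $\pi_u\le2L^{-10}$ for eligible $u$. Put
$$W(y)=\sum_{u\text{ not frozen}}\pi_u(y).$$
Its mean over the coins of round $k$ is at least $\rho$. By (5), for each $y$ we have $W(y)\ge\rho/2$ except with probability $2e^{-L^4/C}$.

For a frozen $u$, replace the steering on its frozen pieces in round $k$ by the codes $\varphi_v$. This multiplies the conditional probability of $y$ given $u$ by
$$M_u(y)=E_Q\left[\frac{\Lambda(x,y)}{T(y_{|u|+1}\dots y_b\mid y_1\dots y_{|u|})}\ \Bigg|\ u\right].$$
Here $b$ is the last cut of $x$ not beyond $t_{k+1}$, which is recognized when it is reached. The term $\Lambda(x,y)$ is the product, over the pieces in $(|u|,b]$, of the probabilities of writing the corresponding letters of $y$. The function $M_u$ has three properties.

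* It depends only on the first $t_{k+1}$ letters of $y$, and $0\le M_u\le2\gamma^{-R}$.
* Its conditional mean under $T$, given the first $t_k+\ell$ letters, is $1$, because the way these letters are written has not changed.
* Its mean over the codes $\varphi_v$ is within $CL^{-4}$ of $1$. Indeed, averaging replaces each $\varphi_v$ by $\kappa_v$. Replacing $\kappa_v$ in turn by steering towards $T$ changes each of at most $R$ factors by at most $2L^{-4}/\theta$, and gives exactly $1$.

Given the coins and the earlier rounds, the $M_u$ for different frozen $u$ are independent. So by (5), for each $y$ the error
$$e(y)=\sum_{u\text{ frozen}}\pi_u(y)\bigl(M_u(y)-1\bigr)$$
satisfies $|e(y)|\le L^{-3}$ except with probability $2e^{-L^4/C}$.

Suppose the bounds on $W$ and $e$ hold for all $y$. We cancel the error using the prefixes that are not frozen. Put
$$S(y)=T(y)\left(1-\frac{e(y)}{W(y)}\right).$$
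The functions $\pi_u$ and $W$ depend only on the first $t_k+\ell$ letters. By the second property of $M_u$, therefore, $S$ is a distribution that agrees with $T$ on those letters. By the first property, $S$ and $T$ have the same conditional distributions after place $t_{k+1}$. Also $|S/P-1|\le L^{-5/2}$ for large $L$.

Define $\lambda_{k+1}$ by making the replacement above after each frozen $u$, and by steering round $k$ towards $S$ after every other $u$. In later rounds, steering towards $S$ is the same as steering towards $T$. Thus for $u$ not frozen, the conditional probability of $y$ is multiplied by $1-e/W$. The output of $\lambda_{k+1}$ is
$$T\cdot\Bigl(\sum_{u\text{ frozen}}\pi_uM_u+W-e\Bigr)=T\cdot\bigl((1-W+e)+W-e\bigr)=T .$$

There are $|B|^L+1$ targets $T$, $|B|^L$ words $y$, and at most $L$ rounds. So with probability $1-o(1)$ all these constructions succeed. Fix random choices for which they succeed and for which (6) and the bound on stars hold.

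Each $\lambda_K$ is a filling of $z'$. Every distribution that is at least $(1-\eta)P$ is a mixture of the targets, so (1) holds with $\eta$. For the target $P$, (7) shows that the cost of $\lambda_K$ is at most $c(x)+1/L$. With (6) this gives (2) with $\eta$, once $L$ is large. ∎

It remains to show that the changes of guess cannot have finite expectation.

PROOF OF THEOREM 2. Let $\mu$ be a binary process with $h(\mu)\ge1/2$, let $0<\delta\le1/200$, and let $k_0$ be given. We claim that every weak neighborhood of $\mu$ contains a process $\nu$ with
$$h(\nu)\ge h(\mu)-26\delta^2,\qquad\sum_{j\ge k_0}\nu(f_j\ne f_{j+1})>\frac\delta{10}. \tag{8}$$

The distribution $(p_0,p_1)$ of $Y_0$ under $\mu$ has entropy at least $1/2$, so $p_0,p_1\ge1/6$. Let $(Y_t,Y'_t)$ be independent pairs with these marginals and covariance $\delta$. The mutual information within a pair is at most the corresponding $\chi^2$ divergence, which is $\delta^2/(p_0p_1)^2\le52\delta^2$.

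Draw $X$ from $\mu$ conditioned to have limit process $Y$, and independently draw $X'$ from $\mu$ conditioned to have limit process $Y'$. The stationary pair $(X,X')$ has $(Y,Y')$ as a factor, so its entropy is at least $2h(\mu)-52\delta^2$.

Concatenate independent copies of the word $X_1\dots X_mX'_1\dots X'_m$, and shift the result by a uniformly chosen amount less than $2m$. This gives an ergodic process $\nu$ with $h(\nu)\ge h(\mu)-26\delta^2>0$, and $\nu\to\mu$ weakly as $m\to\infty$.

Choose $k\ge k_0$ with $\mu(f_k\ne Y_0)\le\delta/100$, and let $F_t$ be the $k$th guess at time $t$. Altering each of two $\{0,1\}$-valued variables on a set of probability $a$ changes their covariance by at most $4a$. Hence $F_0(X)$ and $F_0(X')$ have covariance at least $0.96\,\delta$.

Under $\nu$, times $0$ and $m$ occupy matching places in the two halves of one word with probability $1/2$. Otherwise they lie in independent words. So for large $m$ the covariance of $F_0$ and $F_m$ under $\nu$ exceeds $0.4\,\delta$. But under $\nu$ the final guesses at these two times are independent. It follows that $f_k$ differs from the final guess with $\nu$-probability greater than $\delta/10$. This proves (8).

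Some finite part of the sum in (8) already exceeds $\delta/10$, and it continues to do so on a weak neighborhood of $\nu$. Start with the fair coin and apply the claim repeatedly with $\delta_i=1/(200+i)$, $i\ge1$. Each time take $k_0$ beyond all terms already used. Since $26\sum\delta_i^2<\log2-\frac12$, the entropies stay above $1/2$.

The ergodic measures form a $G_\delta$ subset of the compact space of invariant measures, so their weak topology has a complete metric. Choose the successive neighborhoods to be nested closed balls with radii tending to zero. Their common point is a process whose entropy is at least $1/2$, by upper semicontinuity. For this process the expected number of changes of guess is at least $\sum_i\delta_i/10=\infty$. ∎
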